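\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}

\title{A Short Proof of the Sharp Convergence Rates for\\ Empirical Optimal Transport with Smooth Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manole and Niles-Weed proved that, in dimension $d\ge5$, the plug-in estimator of an optimal transport cost converges at the rate $n^{-\alpha/d}$ when the cost is convex and H\"older smooth of order $\alpha\le2$. We give an elementary proof whose only external ingredient is Kantorovich duality. One argument covers every $\alpha$, bounded and unbounded supports, and arbitrary dependence between the two samples. It needs neither empirical process theory nor any smoothness of the potentials. Building on a midpoint construction of Kato and Wang, we complete each sample to a sample from the optimal coupling, attach a label in $\R^d$ to each point, and match the labels greedily in dyadic cubes. The concentration and anticoncentration hypotheses of the original theorem are thereby replaced by one moment condition. A second choice of label removes the convexity and translation invariance of the cost.
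\end{abstract}

\section{Introduction}

Optimal transport costs compare probability measures through the geometry of the space that carries them. In statistics they have to be estimated from samples, and the accuracy of the most obvious estimator is by now well understood. The purpose of this paper is to derive that accuracy by elementary means.

Let $\mu$ and $\nu$ be Borel probability measures on closed sets $\X,\Y\subseteq\R^d$, and let $\Pi(\mu,\nu)$ be the set of their couplings. For a continuous cost $c:\X\times\Y\to\R_+$, write
\[
\T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
\]
We observe an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$ and an i.i.d.\ sample $Y_1,\dots,Y_n$ from $\nu$, with empirical measures $\mu_n$ and $\nu_n$. The two samples may depend on each other in any way. The quantity of interest is the error of the plug-in estimator,
\[
\Delta_n(c)=\E\big|\T_c(\mu_n,\nu_n)-\T_c(\mu,\nu)\big| ,
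\]
and we take $d\ge5$ throughout.

For Lipschitz costs and compact supports, the results of \citet{dudley} give $\Delta_n(c)\lesssim n^{-1/d}$. \citet{mnw} showed that smoother costs do better. They work with costs of the following type.
\begin{itemize}
\item[\textbf{(A0)}] $c(x,y)=h(x-y)$ for a convex function $h:\R^d\to\R_+$.
\end{itemize}
Their main result is that, when $h$ is H\"older smooth of order $\alpha\in(0,2]$,
\begin{equation}\label{eq:rate}
\Delta_n(c)\lesssim n^{-\alpha/d}.
\end{equation}
They prove this for all compactly supported measures (their Theorem~2). They also prove it for unbounded measures whose tails are neither too heavy nor too light, when $\alpha=2$ or $h=\|\cdot\|^p$ (their Theorem~12 and Corollary~13). The quadratic cost already shows how such a rate can be seen directly.

\subsection{Example: The Quadratic Cost}

Suppose that a transport plan sends $x$ to $y$ and $x'$ to $y'$, and write $w=(x,y)$ and $w'=(x',y')$. Exchanging the two destinations changes the cost by the \emph{cross-difference}
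\begin{equation}\label{eq:cross}
\delta(w,w')=c(x,y')+c(x',y)-c(x,y)-c(x',y').
\end{equation}
When $c(x,y)=\|x-y\|^2$, we have
\begin{equation}\label{eq:minty}
\delta(w,w')=2\langle x-x',y-y'\rangle\le\tfrac12\big\|(x+y)-(x'+y')\big\|^2 .
\end{equation}
Thus, although $w$ has $2d$ coordinates, the price of an exchange is at most quadratic in the $d$-dimensional \emph{label} $x+y$.

Now give each $X_i$ a partner $\tilde Y_i$, and each $Y_j$ a partner $\tilde X_j$, according to an optimal coupling of $\mu$ and $\nu$. The labels $X_i+\tilde Y_i$ and $\tilde X_j+Y_j$ form two samples from the \emph{same} law on $\R^d$, so they can be matched at typical distance $n^{-1/d}$. Exchanging destinations along this matching sends the observed $X_i$ to the observed $Y_j$. By \eqref{eq:minty}, the typical price is $n^{-2/d}$.

\subsection{Our Contributions}

We turn this sketch into a complete proof of \eqref{eq:rate}. Theorem~\ref{thm:main} contains the three results of \citet{mnw} quoted above, including their uniformity in $\mu$ and $\nu$, their linear dependence on the H\"older norm, and their validity for dependent samples. The proof consists of a second moment bound for one fixed pair of potentials, a count of points in dyadic cubes, and the analogue of \eqref{eq:minty} for convex $h$.

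Unbounded supports need no separate argument. The cross-difference is controlled by a polynomial weight times the \emph{truncated} distance between labels. The weight is removed by H\"older's inequality, and the truncated distance can be handled on a single grid covering all of $\R^d$. As a result, finitely many moments suffice and no lower bound on the tails is needed.

Convexity enters only through the choice of label. In Theorem~\ref{thm:general} we construct another label, from the gradient of the cost, which gives the same rate for general costs $c(x,y)$ that are smooth in $x$ alone. We do not revisit the lower bounds by which \citet{mnw} show that \eqref{eq:rate} is sharp.

\paragraph*{Outline.} Sections~\ref{sec:related} and~\ref{sec:background} discuss earlier work and state the form of duality that we use. Section~\ref{sec:convex} proves the main theorem, with one calculus verification left to Appendix~\ref{app}. Section~\ref{sec:general}, which is not needed for the main theorem, treats nonconvex costs.

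\subsection{Related Work}\label{sec:related}

The rate $n^{-2/d}$ was first obtained by \citet{chizat}, for the quadratic cost and compact supports. They bound the error by an empirical process indexed by convex functions, and apply chaining with the entropy estimate of \citet{bronshtein}. \citet{mnw} follow this route when $\alpha=2$, mollify the cost when $1<\alpha<2$, and use another entropy estimate when $\alpha\le1$. For unbounded measures they further need displacement bounds for optimal couplings, an extension of the empirical potentials to $\R^d$, and entropy bounds for locally semi-concave functions.

\citet{hsm} streamlined the compact theory, extended it to all dimensions, and showed that the simpler of the two measures governs the rate. Their proof also rests on entropy and chaining. \citet{sh} deduce unbounded results from compact ones by decomposing the optimal coupling. Their moment conditions are nearly optimal, which ours are not, but their argument for smooth costs requires the two samples to be independent.

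The closest work to ours is that of \citet{kw}. To find how the error depends on $W_p(\mu,\nu)$, they draw two independent samples from the optimal coupling, match the midpoints, and average the costs of the two resulting cross-couplings. The matching cost is then bounded by the theorem of \citet{fg}, so that no empirical process theory is needed. The midpoint construction is theirs, and Step~4 below is their cancellation written for a general convex function. They treat the costs $\|x-y\|^p$ with compact supports and independent samples, and quote the entropy-based results when $p\le2$. What we add are the steps that yield the whole of \eqref{eq:rate} at no extra length: Steps~1 and~3 use no independence between the samples, and truncation replaces both the Fournier--Guillin theorem and any decomposition of the supports into bounded pieces. We also add the label of Section~\ref{sec:general}, which applies where midpoints fail.

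The remaining ideas are classical. Parametrizing a monotone set by $x+y$ is due to \citet{minty}, and was applied to optimal couplings by \citet{mpw}; see \citet{mccann} for the cross-difference. Multiscale matching goes back to \citet{dudley}, and Lemma~\ref{lem:match} is a simple variant of the dyadic bounds of \citet{dss} and \citet{fg}. The sum over unit cubes in its proof is of the kind used by \citet{gz}. Bounding the empirical cost from below by the population potentials is standard, and is also done by \citet{mnw}. Finally, \citet{xu} gives a much finer reduction to matching two samples from a common law, in dimension two and for smooth transport maps.

\subsection{Notation and Background on the Optimal Transport Problem}\label{sec:background}

We use one result without proof.

\begin{lemma}[Kantorovich duality; \citealp{villani}, Theorem~5.10]\label{lem:dual}
Let $\mu,\nu$ be probability measures on Polish spaces $\X,\Y$. Let $c:\X\times\Y\to\R_+$ be continuous, with $c(x,y)\le a(x)+b(y)$ for some $a\in L^1(\mu)$ and $b\in L^1(\nu)$. Then there exist an optimal coupling $\pi$ and Borel functions $\varphi\in L^1(\mu)$, $\psi\in L^1(\nu)$, with values in $[-\infty,\infty)$, such that
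\begin{equation}\label{eq:dual}
\varphi(x)+\psi(y)\le c(x,y)\quad\text{for all }(x,y),\quad\text{with equality $\pi$-almost everywhere.}
\end{equation}
\end{lemma}

\noindent\textbf{Notation.} We write $\vee$ and $\wedge$ for maximum and minimum, $t_\pm=(\pm t)\vee0$, and $B_r$ for the closed Euclidean ball of radius $r$ about the origin. The transport cost for $c(x,y)=\|x-y\|^p$ is $W_p^p$. H\"older norms on a convex set $K$ are those of \citet{mnw}:
\[
\|h\|_{\calC^\alpha(K)}=
\begin{cases}
\sup|h|+[h]_\alpha, & 0<\alpha\le1,\\
\sup|h|+\max_i\sup|\partial_ih|+\sum_i[\partial_ih]_{\alpha-1}, & 1<\alpha\le2,
\end{cases}
\]
where $[f]_\gamma=\sup_{u\ne v}|f(u)-f(v)|/\|u-v\|^\gamma$ and all suprema run over the interior of $K$.

\section{Upper Bounds for Convex Costs}\label{sec:convex}

The only smoothness we need is a bound on second differences. Let $\Z=\X-\Y$.
\begin{itemize}
\item[\textbf{(A1)}] There exist $\alpha\in(0,2]$, $p\ge0$ and $\Lambda>0$ such that, for all $r\ge1$ and $u,v\in\Z\cap B_r$,
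\[
h(u)\le\Lambda r^p,\qquad h(u)+h(v)-2h\Big(\frac{u+v}2\Big)\le\Lambda r^p\|u-v\|^\alpha .
\]
\end{itemize}

\begin{theorem}\label{thm:main}
Assume \textbf{\textup{(A0)}} and \textbf{\textup{(A1)}}. Let $q=(9p)\vee(d+1)$, and suppose that $\int\|x\|^qd\mu(x)$ and $\int\|y\|^qd\nu(y)$ are at most $M$. Then, for all $n\ge1$,
\[
\Delta_n(c)\le C\Lambda n^{-\alpha/d},
\]
where $C$ depends only on $d$, $p$ and $M$.
\end{theorem}

H\"older norms bound second differences, so Theorem~2, Theorem~12 and Corollary~13 of \citet{mnw} are special cases. We state them in that order. Recall that $\mu$ is $(\sigma,\beta)$-sub-Weibull if $\int\exp\{\frac12(\|x\|/\sigma)^\beta\}\,d\mu(x)\le2$.

\begin{corollary}\label{cor:mnw}
Assume \textbf{\textup{(A0)}}.
\begin{enumerate}
\item[(i)] Let $\X,\Y\subseteq B_1$, and suppose that $\|h\|_{\calC^\alpha(\Z_1)}\le\Lambda$ for some $\alpha\in(0,2]$ and some convex open set $\Z_1\supseteq\Z$. Then $\Delta_n(c)\le C\Lambda n^{-\alpha/d}$ for all $\mu$ and $\nu$, where $C$ depends only on $d$.
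\item[(ii)] Let $\mu,\nu$ be $(\sigma,\beta)$-sub-Weibull measures on $\R^d$, and suppose that $\|h\|_{\calC^2(B_r)}\le\Lambda r^p$ for some $p\ge0$ and all $r\ge1$. Then $\Delta_n(c)\le C\Lambda n^{-2/d}$, where $C$ depends only on $d,p,\sigma,\beta$.
\item[(iii)] For $\mu,\nu$ as in (ii) and any $p>1$,
\[
\E\big|W_p^p(\mu_n,\nu_n)-W_p^p(\mu,\nu)\big|\le Cn^{-(p\wedge2)/d},
\]
where $C$ depends only on $d,p,\sigma,\beta$.
\end{enumerate}
\end{corollary}

The verification is in Appendix~\ref{app}. The original statements carry further hypotheses that turn out to be unnecessary, namely evenness of $h$, a radial growth condition on $h$, and super-Gaussianity of the unbounded measures.

\subsection{Proof of Theorem~\ref{thm:main}}

Dividing $c$ by $\Lambda$, we may take $\Lambda=1$. From now on, $C$ and $\lesssim$ involve constants depending only on $d,p,M$. Abbreviate $T=\T_c(\mu,\nu)$ and $T_n=\T_c(\mu_n,\nu_n)$. The first three steps use nothing about $c$ except that it is continuous and
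\begin{equation}\label{eq:growth}
0\le c(x,y)\le(1+\|x\|+\|y\|)^p .
\end{equation}
By \eqref{eq:growth} and the moment condition, Lemma~\ref{lem:dual} applies. Fix $\pi,\varphi,\psi$ as given there.

\medskip\noindent\textbf{Step 1: Reduction to the Bias.}
We first check that the potentials are square integrable. Shift them by opposite constants so that $\int\varphi\,d\mu=\int\psi\,d\nu=T/2\ge0$. Integrating \eqref{eq:dual} in $y$ gives $\varphi(x)\le\int c(x,y)\,d\nu(y)$. Hence
\[
\|\varphi_+\|_{L^2(\mu)}\le\|c\|_{L^2(\mu\otimes\nu)}\lesssim1,
\]
and likewise for $\psi_+$. Since $\varphi(x)+\psi(y)=c(x,y)\ge0$ for $\pi$-almost every $(x,y)$, we also have $\varphi_-(x)\le\psi_+(y)$ and $\psi_-(y)\le\varphi_+(x)$ there. Therefore $\|\varphi\|_{L^2(\mu)}+\|\psi\|_{L^2(\nu)}\lesssim1$.

Let $L_n=\int\varphi\,d\mu_n+\int\psi\,d\nu_n$. Then $\E L_n=T$, and $L_n\le T_n$ by \eqref{eq:dual}. Each of the two terms of $L_n$ is an i.i.d.\ average with variance at most $C/n$, so
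\begin{equation}\label{eq:bias}
\Delta_n(c)\le\E(T_n-L_n)+\E|L_n-T|\le(\E T_n-T)+Cn^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: Matching Two Samples from One Law.}
The exponent $9/4$ below is chosen only because it lies strictly between $2$ and $d/2$.

\begin{lemma}\label{lem:match}
Let $Z_1,\dots,Z_n$ and $Z'_1,\dots,Z'_n$ be two i.i.d.\ samples, possibly dependent on each other, from a law $\rho$ on $\R^d$ with $\int\|z\|^{d+1}d\rho(z)\lesssim1$. There is a permutation $\tau$, a measurable function of the samples, such that
\[
\E\bigg[\frac1n\sum_{i=1}^n\big(1\wedge\|Z_i-Z'_{\tau(i)}\|\big)^{s}\bigg]\lesssim n^{-s/d},\qquad s=\frac94 .
\]
\end{lemma}

\begin{proof}
Let $\Q_k$ be the partition of $\R^d$ into half-open dyadic cubes of side $2^{-k}$, and choose the integer $m\ge0$ with $n^{1/d}\le2^m<2n^{1/d}$. We run through the stages $k=m,m-1,\dots,0$. At stage $k$, in each cube of $\Q_k$, we pair unmatched points of the first sample with unmatched points of the second, in order of index, until one kind runs out. After stage $0$ we pair the remaining points in order of index. This defines $\tau$.

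Let $N_Q$ and $N'_Q$ count the points of the two samples in a cube $Q$. The partitions are nested, so every pair formed by the end of stage $k$ lies within one cube of $\Q_k$. The number of $Z_i$ still unmatched at that time is therefore
\[
U_k=\sum_{Q\in\Q_k}(N_Q-N'_Q)_+ .
\]
Both counts have mean $n\rho(Q)$ and variance at most $n\rho(Q)$, so $\E|N_Q-N'_Q|\le2\sqrt{n\rho(Q)}$. The Cauchy--Schwarz inequality within each unit cube $Q_a=a+[0,1)^d$ gives
\[
\E U_k\le2\sqrt n\sum_{Q\in\Q_k}\sqrt{\rho(Q)}\le2\sqrt n\,2^{kd/2}\sum_{a\in\mathbb Z^d}\sqrt{\rho(Q_a)}\lesssim\sqrt n\,2^{kd/2}.
\]
The last bound holds because the square of the sum over $a$ is at most
\[
\sum_{a\in\mathbb Z^d}(1+\|a\|)^{-d-1}\cdot\sum_{a\in\mathbb Z^d}(1+\|a\|)^{d+1}\rho(Q_a)\lesssim1 .
\]

Pairs formed at stage $m$ have length at most $\sqrt d\,2^{-m}$. For each $0\le k\le m$, at most $U_k$ pairs are formed in the round that follows stage $k$, and their lengths, truncated at $1$, are at most $2\sqrt d\,2^{-k}$. Up to a constant, the expectation in the lemma is thus at most
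\begin{equation}\label{eq:sum}
2^{-ms}+\frac1{\sqrt n}\sum_{k=0}^m2^{k(d/2-s)} .
\end{equation}
Since $s<d/2$, the sum is of the order of its last term, and \eqref{eq:sum} is $\lesssim n^{-s/d}$.
\end{proof}

\noindent\textbf{Step 3: Completing the Samples.}
Given the data, draw $\tilde Y_i$ from the conditional law of $y$ given $x=X_i$ under $\pi$, and $\tilde X_i$ from the conditional law of $x$ given $y=Y_i$, all independently. Then
\[
\xi_i=(X_i,\tilde Y_i)\quad\text{and}\quad\xi'_i=(\tilde X_i,Y_i),\qquad i=1,\dots,n,
\]
are two i.i.d.\ samples from $\pi$, possibly dependent on each other.

Call a Borel map $\ell:\X\times\Y\to\R^d$ a \emph{label} if $\int\|\ell\|^{d+1}d\pi\lesssim1$. Fix a label, and let $\tau$ be the permutation that Lemma~\ref{lem:match} provides for the samples $\ell(\xi_i)$ and $\ell(\xi'_i)$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $J=\tau(I)$. Conditionally on the completed samples, $J$ is uniform too. Hence $\xi=\xi_I$ and $\xi'=\xi'_J$ both have law $\pi$. By \eqref{eq:cross},
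\[
\E\,\delta(\xi,\xi')=\E\,c(X_I,Y_J)+\E\,c(\tilde X_J,\tilde Y_I)-2T .
\]
The first term is at least $\E T_n$, because $\tau$ defines a coupling of $\mu_n$ and $\nu_n$. The second is at least $T$, because $\tilde X_J\sim\mu$ and $\tilde Y_I\sim\nu$. So $\E T_n-T\le\E\,\delta(\xi,\xi')$, and \eqref{eq:bias} yields
\begin{equation}\label{eq:reduction}
\Delta_n(c)\le\E\,\delta(\xi,\xi')+Cn^{-1/2}.
\end{equation}

For $w=(x,y)$ and $w'=(x',y')$, define
\[
D(w,w')=1\wedge\|\ell(w)-\ell(w')\|,\qquad R(w,w')=1+\|x\|+\|y\|+\|x'\|+\|y'\| .
\]
Evaluated at $(\xi,\xi')$, these satisfy $\E D^{9/4}\lesssim n^{-9/(4d)}$ by Lemma~\ref{lem:match}, and $\E R^{9p}\lesssim1$ by the moment condition. For every $\gamma\in(0,2]$, the inequalities of H\"older and Jensen now give
\begin{equation}\label{eq:holder}
\E\big[R^pD^\gamma\big]\le\big(\E R^{9p}\big)^{1/9}\big(\E D^{9\gamma/8}\big)^{8/9}\lesssim\big(\E D^{9/4}\big)^{4\gamma/9}\lesssim n^{-\gamma/d}.
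\end{equation}

\medskip\noindent\textbf{Step 4: Choice of Label and Conclusion.}
Take $\ell(x,y)=x+y$, which is a label because $q\ge d+1$. Given $w,w'\in\X\times\Y$, set $u=x-y'$ and $v=x'-y$. These points lie in $\Z\cap B_R$, and
\[
u+v=(x-y)+(x'-y'),\qquad u-v=\ell(w)-\ell(w').
\]
By the first identity and convexity, $h(x-y)+h(x'-y')\ge2h(\frac{u+v}2)$. By the second identity and \textbf{(A1)},
\[
\delta(w,w')\le h(u)+h(v)-2h\Big(\frac{u+v}2\Big)\le2R^pD^\alpha .
\]
Here we used the bound on second differences if $\|u-v\|\le1$, and otherwise the bounds $h\ge0$ and $h(u)+h(v)\le2R^p$. Together with \eqref{eq:reduction} and \eqref{eq:holder}, this gives $\Delta_n(c)\lesssim n^{-\alpha/d}+n^{-1/2}$. Since $\alpha/d<1/2$, the theorem is proved.\qed

\begin{remark}
When $p=0$, as in Corollary~\ref{cor:mnw}(i), there is no weight to remove, and one may use \eqref{eq:sum} with $s=\alpha$. The proof then works in every dimension $d\ge1$, with constants that also depend on $\alpha$. It gives the rates $n^{-\alpha/d}$, $n^{-1/2}\log(n+1)$ and $n^{-1/2}$ when $d>2\alpha$, $d=2\alpha$ and $d<2\alpha$ respectively, in agreement with \citet{hsm}.
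\end{remark}

\section{Upper Bounds for Nonconvex Costs}\label{sec:general}

\citet{mnw} remark that their bound for compact supports does not need $h$ to be convex. The label $x+y$ cannot show this. For instance, if $c(x,y)=1-\|x-y\|^2$ and $\mu=\nu$ is uniform on $B_{1/2}$, then the optimal coupling has $y=-x$, and all labels vanish. A different label works, and it does not even require the cost to be a function of $x-y$.

In this section $\X\subseteq\R^d$ and $\Y\subseteq\R^{d'}$ are closed, $d'$ is arbitrary, and $c:\X\times\Y\to\R_+$ is continuous. We assume a one-sided Taylor bound in the first variable.
\begin{itemize}
\item[\textbf{(A2)}] There exist $\alpha\in(0,2]$, $p\ge0$, $\Lambda>0$ and a Borel map $g:\X\times\Y\to\R^d$ such that, for all $r\ge1$ and all $x,x'\in\X$ and $y\in\Y$ of norm at most $r$,
\begin{gather*}
c(x,y)\vee\|g(x,y)\|\le\Lambda r^p,\\
c(x',y)-c(x,y)\le\langle g(x,y),x'-x\rangle+\Lambda r^p\|x'-x\|^\alpha .
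\end{gather*}
\end{itemize}

\begin{theorem}\label{thm:general}
Assume \textbf{\textup{(A2)}}. Let $q=(9p)\vee(2d+2)$, and suppose that $\int\|x\|^qd\mu(x)$ and $\int\|y\|^qd\nu(y)$ are at most $M$. Then $\Delta_n(c)\le C\Lambda n^{-\alpha/d}$ for all $n\ge1$, where $C$ depends only on $d$, $p$ and $M$.
\end{theorem}

By Taylor's theorem, the H\"older bounds in Corollary~\ref{cor:mnw}(i) and (ii) imply \textbf{(A2)} with $2^p\sqrt d\,\Lambda$ in place of $\Lambda$, where $p=0$ in case (i). One takes $g(x,y)=\nabla h(x-y)$ if $\alpha>1$, and $g=0$ otherwise. Both statements therefore hold for nonnegative $h$ without convexity. The bound also does not involve $d'$, which is an instance of the lower complexity adaptation discovered by \citet{hsm}.

\subsection{Proof of Theorem~\ref{thm:general}}

Dividing $c$ and $g$ by $\Lambda$, we may take $\Lambda=1$. Then \eqref{eq:growth} holds, so Steps~1--3 apply unchanged and only the label remains to be chosen. Let $\epsilon=n^{-1/d}$ and fix a unit vector $e\in\R^d$. For $w=(x,y)$, set
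\[
r(w)=\big\lfloor1+\|x\|+\|y\|\big\rfloor,\qquad
\ell(w)=x-\frac{\epsilon^{2-\alpha}g(w)}{4\,r(w)^p}+2\,r(w)^2e .
\]
The first two terms of $\ell(w)$ have norms at most $r(w)$ and $1/4$; the third serves only to separate different values of $r$. In particular $\|\ell\|\le4r^2$, so $\ell$ is a label, uniformly in $n$. We claim that, for all $w,w'\in\X\times\Y$,
\begin{equation}\label{eq:claim}
\delta(w,w')\le2R^p\big(\epsilon^\alpha+\epsilon^{\alpha-2}D^2\big).
\end{equation}

If $D=1$, this follows from $\delta\le2R^p$ and $\epsilon^{\alpha-2}\ge1$. Suppose that $D<1$. Then the positive integers $r=r(w)$ and $r'=r(w')$ are equal, since otherwise
\[
\|\ell(w)-\ell(w')\|\ge2|r^2-r'^2|-(r+r')-\tfrac12\ge r+r'-\tfrac12>1 .
\]
Consequently $\ell(w)-\ell(w')=a-b$, where $a=x-x'$ and $b=\epsilon^{2-\alpha}(g(w)-g(w'))/(4r^p)$. Apply \textbf{(A2)} at $w$ and at $w'$, add the results, and use the inequality $t^\alpha\le\epsilon^\alpha+\epsilon^{\alpha-2}t^2$ for $t\ge0$. This gives
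\begin{align*}
\delta(w,w')&\le2r^p\|a\|^\alpha-\langle g(w)-g(w'),a\rangle\\
&\le2r^p\Big(\epsilon^\alpha+\epsilon^{\alpha-2}\big(\|a\|^2-2\langle a,b\rangle\big)\Big)
\le2r^p\big(\epsilon^\alpha+\epsilon^{\alpha-2}\|a-b\|^2\big).
\end{align*}
Since $r\le R$ and $\|a-b\|=D$, we have proved \eqref{eq:claim}. Inserting it into \eqref{eq:reduction}, and using $\E R^p\lesssim1$ and \eqref{eq:holder} with $\gamma=2$, we obtain
\[
\Delta_n(c)\lesssim\epsilon^\alpha+\epsilon^{\alpha-2}n^{-2/d}+n^{-1/2}\lesssim n^{-\alpha/d},
\]
as required.\qed

\appendix
\section{Proof of Corollary~\ref{cor:mnw}}\label{app}

Let $K$ be convex with nonempty interior. For $u,v\in K$, we have
\begin{equation}\label{eq:second}
h(u)\le\|h\|_{\calC^\alpha(K)},\qquad h(u)+h(v)-2h\Big(\frac{u+v}2\Big)\le2\|h\|_{\calC^\alpha(K)}\|u-v\|^\alpha .
\end{equation}
Indeed, by continuity of $h$ we may take $u,v$ in the interior of $K$. The first bound is then immediate, and so is the second when $\alpha\le1$. When $\alpha>1$, write $u=z+b$ and $v=z-b$. The second difference equals
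\[
\int_0^1\big\langle\nabla h(z+tb)-\nabla h(z-tb),b\big\rangle\,dt\le\|h\|_{\calC^\alpha(K)}\|2b\|^{\alpha-1}\|b\| ,
\]
which proves \eqref{eq:second}.

For (i), take $K=\Z_1$ in \eqref{eq:second}. Then \textbf{(A1)} holds with $p=0$ and constant $2\Lambda$, and we may take $M=1$.

For (ii), take $K=B_r$. Then \textbf{(A1)} holds with $\alpha=2$ and constant $2\Lambda$. The sub-Weibull condition allows $M=2\sigma^q\sup_{t\ge0}t^qe^{-t^\beta/2}$.

For (iii), let $\alpha=p\wedge2$. The gradient $p\|z\|^{p-2}z$ of $h=\|\cdot\|^p$ is H\"older continuous of order $\alpha-1$ on $B_1$, so $\|h\|_{\calC^\alpha(B_1)}<\infty$. Given $u,v\in B_r$ with $r\ge1$, apply \eqref{eq:second} to $u/r,v/r\in B_1$ and multiply by $r^p$. By homogeneity, this gives \textbf{(A1)} with constant $2\|h\|_{\calC^\alpha(B_1)}$, and $M$ is as in (ii).

In each case the conclusion follows from Theorem~\ref{thm:main}.\qed

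\begin{thebibliography}{99}

\bibitem[Bronshtein(1976)]{bronshtein}
Bronshtein, E.~M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} \textbf{17} 393--398.

\bibitem[Chizat et~al.(2020)]{chizat}
Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X. and Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{Advances in Neural Information Processing Systems} \textbf{33}.

\bibitem[Dereich et~al.(2013)]{dss}
Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: Approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49} 1183--1203.

\bibitem[Dudley(1969)]{dudley}
Dudley, R.~M. (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} \textbf{40} 40--50.

\bibitem[Fournier and Guillin(2015)]{fg}
Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} \textbf{162} 707--738.

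\bibitem[Gin\'e and Zinn(1986)]{gz}
Gin\'e, E. and Zinn, J. (1986). Empirical processes indexed by Lipschitz functions. \emph{Ann. Probab.} \textbf{14} 1329--1338.

\bibitem[Hundrieser et~al.(2024)]{hsm}
Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{60}. arXiv:2202.10434.

\bibitem[Kato and Wang(2026)]{kw}
Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

\bibitem[Manole and Niles-Weed(2024)]{mnw}
Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} \textbf{34} 1108--1135. arXiv:2106.13181.

\bibitem[McCann(2014)]{mccann}
McCann, R.~J. (2014). A glimpse into the differential topology and geometry of optimal transport. \emph{Discrete Contin. Dyn. Syst.} \textbf{34} 1605--1621.

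\bibitem[McCann et~al.(2012)]{mpw}
McCann, R.~J., Pass, B. and Warren, M. (2012). Rectifiability of optimal transportation plans. \emph{Canad. J. Math.} \textbf{64} 924--934.

\bibitem[Minty(1962)]{minty}
Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} \textbf{29} 341--346.

\bibitem[Staudt and Hundrieser(2025)]{sh}
Staudt, T. and Hundrieser, S. (2025). Convergence of empirical optimal transport in unbounded settings. \emph{Bernoulli} \textbf{31}. arXiv:2306.11499.

\bibitem[Villani(2009)]{villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer, Berlin.

\bibitem[Xu(2026)]{xu}
Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

\end{thebibliography}

\end{document}
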